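# On the number of hidden states needed to represent an average of linear-chain conditional random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear-chain conditional random field (CRF) with $k$ labels is the posterior distribution of a hidden Markov chain (HMC) with $k$ states. We determine what becomes of this equivalence when $m$ CRFs are averaged. The average is the posterior of an HMC with $mk^m$ states. We show that, for almost all homogeneous CRFs and all lengths beyond a polynomial in $m$ and $k$, not one state can be saved. This holds whatever the law of the observations, and even among non-homogeneous triplet Markov chains. We also find the exact worst-case error in total variation for every smaller number $K$ of states. It is attained by keeping the $d$ heaviest CRFs, where $d$ is the largest integer with $dk^d\le K$. Finally, exponentially many states can be needed just to reproduce the Bayesian decisions of the average.

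## 1 Introduction

Consider hidden labels $X_{1:N}$ with values in $\Omega=\{1,\dots,k\}$, and observations $Y_{1:N}$ with values in a finite set $\Lambda\supseteq\{0,1\}$. We write $x$ and $y$ for their realizations. A basic linear-chain CRF (Lafferty et al., 2001) is a conditional law $w(x,y)/\kappa(y)$, where

$$
w(x,y)=\exp\Big[\sum_{n=1}^{N-1}V_n(x_n,x_{n+1})+\sum_{n=1}^{N}U_n(x_n,y_n)\Big],\qquad \kappa(y)=\sum_x w(x,y). \tag{1}
$$

It is *homogeneous* if the potentials $V_n,U_n$ do not depend on $n$.

Azeraf, Monfrini and Pieczynski (2021, 2023) prove that every CRF (1) is the posterior of an HMC with state set $\Omega$, in general non-homogeneous. They propose comparing more elaborate CRFs with pairwise and triplet Markov chains (Pieczynski, 2003; Gorynin et al., 2018). We carry out this comparison for *ensembles*

$$
p(x|y)=\sum_{i=1}^m\lambda_i\,p_i(x|y),\qquad \lambda_1\ge\dots\ge\lambda_m>0,\quad \sum_i\lambda_i=1, \tag{2}
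$$

whose *members* $p_i=w_i/\kappa_i$ have the form (1). Such averages arise in bagging (Sutton et al., 2006) and in Bayesian prediction from sampled parameters (Welling and Parise, 2006). Throughout, $k,m\ge2$.

We use a broad class of generative models. A *triplet Markov chain (TMC) with $K$ states* is a law $q$ under which $(H_n,Y_n)_{n\le N}$ is a Markov chain, possibly non-homogeneous. Here $H_n$ lies in a set of size $K$, and $X_n=\pi(H_n)$ for some map $\pi$. We require $q(y)>0$ for all $y$, so that the posterior is defined. This class contains HMCs, pairwise chains, and the usual triplet chains, in which $H_n$ consists of $X_n$ and an auxiliary variable. Following Azeraf et al., $q$ is *equivalent* to $p$ if $q(x|y)=p(x|y)$ for all $x,y$.

We obtain three results.

1. Every ensemble is equivalent to an HMC with $mk^m$ states. For almost every homogeneous ensemble and long enough sequences, no smaller TMC is equivalent to it (Propositions 1 and 2).
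2. With $K$ states, the optimal worst-case error in total variation is exactly $\lambda_{d+1}+\dots+\lambda_m$, where $d\le m$ is maximal with $dk^d\le K$ (Proposition 3).
3. Reproducing only the decisions can require $2^{(m-1)/2}$ states, already for $k=m$ and $N=2m$ (Proposition 4).

For example, five CRFs with nine labels correspond to five HMCs with 45 states in all. Their average generically needs exactly 295,245 states once $N\ge1281$.

The difficulty is that equivalence leaves $q(y)$ free. A lower bound must therefore hold for all the joint laws $q(y)p(x|y)$ at once.

## 2 Ensembles of linear-chain CRFs and TMCs

### 2.1 An HMC equivalent to an ensemble

Mixing HMCs $q_1,\dots,q_m$ equivalent to the members does not give (2). The posterior weights would be proportional to $\lambda_iq_i(y)$, and would vary with $y$. The remedy is to give all members the same observation law.

#### Proposition 1

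*Every ensemble (2) is equivalent to an HMC with $mk^m$ states.*

#### Proof

The law $\prod_i p_i(x^i|y)$ is a CRF (1) with label set $\Omega^m$. By the result of Azeraf et al. (2021) recalled above, it is the posterior of an HMC with hidden states $(X_n^1,\dots,X_n^m)$. Draw an independent index $I$ with law $\lambda$, and put $H_n=(I,X_n^1,\dots,X_n^m)$ and $X_n=X_n^I$. This is an HMC. Since $I$ is independent of the other variables, the posterior of $X_{1:N}$ is (2). ∎

Our lower bounds use one property of TMCs. For each position $n$,

$$
q(x,y)=\sum_{h:\,\pi(h)=x_n} q(x_{1:n-1},y_{1:n},H_n=h)\;q(x_{n+1:N},y_{n+1:N}\mid H_n=h,y_n). \tag{3}
$$

We always fix $y_n=0$. Each term is then a function of the past times a function of the future.

### 2.2 Exact equivalence

Put $R=mk^{m-1}$. Consider a finite family of points $\alpha(u)=(\alpha_1(u),\dots,\alpha_m(u))$, where each $\alpha_i(u)$ is a vector of dimension $k$. We call the family *rich* if no nonzero polynomial of total degree less than $R$, homogeneous in each $\alpha_i$, vanishes on all of it.

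In the first lemma, $g$ plays the role of the unknown observation law.

#### Lemma 1

*Let $(\alpha(u))_u$ and $(\beta(v))_v$ be rich real families. Let $f_1,\dots,f_m,g$ be real matrices such that*

$$
f_i(u,v)\,\big(\alpha_i(u)\cdot\beta_i(v)\big)=g(u,v)\neq0\qquad\text{for all } i,u,v.
$$

*Then $\sum_i\operatorname{rank}f_i\ge R$.*

#### Proof

Let $r_i=\operatorname{rank}f_i$, and suppose that $r=\sum_i r_i<R$. Write $f_i(u,v)=a_i(u)\cdot b_i(v)$ with vectors in $\mathbb R^{r_i}$.

*Step 1: replacing $g$ by a polynomial.* In $\bigoplus_i\mathbb R^{r_i}\otimes\mathbb R^k$, let $E$ be the span of the vectors $(a_i(u)\otimes\alpha_i(u))_i$. Let $E'$ be the span of the vectors $(b_i(v)\otimes\beta_i(v))_i$. By the hypothesis and bilinearity,

$$
e_1\cdot e_1'=\dots=e_m\cdot e_m'\qquad\text{for all } e\in E,\ e'\in E'. \tag{4}
$$

For a variable point $\alpha$, the condition $(a_i\otimes\alpha_i)_i\in E$ is a linear system $M(\alpha)a=0$ in $a\in\mathbb R^r$. The columns belonging to $a_i$ consist of linear forms in $\alpha_i$. Hence every minor of $M$ is homogeneous in each $\alpha_i$ and has degree at most $r$.

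Let $\Delta$ be a nonzero minor of maximal size, with $\Delta=1$ if $M=0$. By richness, $\Delta(\alpha(u_0))\ne0$ for some $u_0$. Call the coordinates outside the columns of $\Delta$ *free*. Cramer's rule gives a polynomial vector $\tilde a(\alpha)$ that solves the equations in the rows of $\Delta$, and whose free coordinates are $\Delta(\alpha)$ times those of $a(u_0)$. By maximality of $\Delta$, it satisfies $M(\alpha)\tilde a(\alpha)=0$ identically.

At $\alpha(u_0)$ a solution is determined by its free coordinates. So $\tilde a(\alpha(u_0))$ is a nonzero multiple of $a(u_0)$. Construct $v_0$ and $\tilde b(\beta)$ in the same way. By (4), the polynomial

$$
G(\alpha,\beta)=\big(\tilde a_i(\alpha)\cdot\tilde b_i(\beta)\big)\,(\alpha_i\cdot\beta_i) \tag{5}
$$

does not depend on $i$. Its value at $(\alpha(u_0),\beta(v_0))$ is a nonzero multiple of $g(u_0,v_0)$, so it is nonzero there.

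*Step 2: a diagonal matrix of values of $G$.* Take invertible $k\times k$ matrices $P_i$ and scalars $t_i$. For $c\in\Omega^m$, let $\alpha_i^c$ be row $c_i$ of $P_i$, and let $\beta_i^c$ be column $c_i$ of $t_iP_i^{-1}$. If $c\ne c'$, then $\alpha_i^c\cdot\beta_i^{c'}=0$ for some $i$. Thus $G(\alpha^c,\beta^{c'})=0$ by (5).

For each $c$, the value $G(\alpha^c,\beta^c)$ is a rational function of the $P_i$ and $t_i$, and it is not identically zero. Indeed, take $\alpha_i(u_0)$ as row $c_i$ of $P_i$, a basis of $\beta_i(v_0)^\perp$ as the other rows, and $t_i=\alpha_i(u_0)\cdot\beta_i(v_0)\neq0$. Then $(\alpha^c,\beta^c)=(\alpha(u_0),\beta(v_0))$.

Some choice of the $P_i$ and $t_i$ therefore makes all $k^m$ diagonal values nonzero. The matrix $(G(\alpha^c,\beta^{c'}))_{c,c'}$ then has rank $k^m$. By (5), its rank is at most $kr_i$ for each $i$. So $r\ge mk^{m-1}$, a contradiction. ∎

We now check that homogeneous CRFs supply rich families. Put

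$$
\ell=\lceil\log_2R\rceil,\qquad n_0=m(k-1)\ell,
$$

and let $N\ge2n_0+1$. Split the sequences at position $n_0+1$, as $x=(\xi,c,\zeta)$ and $y=(u,0,v)$, with $c\in\Omega$ and $u,v$ binary words. Write

$$
w_i(x,y)=w_i^-(\xi,c;u)\,w_i^+(c,\zeta;v),
$$

where $w_i^-$ contains all factors up to and including the transition into $c$. Define the forward and backward vectors by $\alpha_i(u)_c=\sum_\xi w_i^-$ and $\beta_i(v)_c=\sum_\zeta w_i^+$. Then $\kappa_i(y)=\alpha_i(u)\cdot\beta_i(v)$.

#### Lemma 2

*For Lebesgue-almost all potentials of $m$ homogeneous CRFs:*

*(i) the families $(\alpha(u))_u$ and $(\beta(v))_v$ are rich;*

*(ii) for all $c,u,v$, the $m$ functions $w_i^-(\cdot,c;u)$ are linearly independent, and so are the $m$ functions $w_i^+(c,\cdot;v)$.*

#### Proof

For member $i$, let $A_i$ be the matrix with entries $e^{V(b,b')}$. Let $D_{i,j}$ be the diagonal matrix with entries $e^{U(b,j)}$. As a row vector,

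$$
\alpha_i(u)=\mathbf 1^\top D_{i,u_1}A_i\cdots D_{i,u_{n_0}}A_i .
$$

The assertions say that finitely many matrices, polynomial in the entries of the $A_i$ and $D_{i,j}$, have full column rank. A nonzero polynomial vanishes only on a null set of positive real points. It is therefore enough to give, for each assertion, one choice of *complex* entries for which it holds. Our choices have $D_{i,0}=I$, so transposing the $A_i$ turns a forward example into a backward one.

For (ii), take $D_{i,j}=I$. Let $A_i(b,b')$ equal the integer $i$ if $b=1$, and equal $1$ otherwise. Then $w_i^-=i^z$, where $z$ is the number of ones in $\xi$. Since $n_0\ge m-1$, the Vandermonde determinant gives independence.

For (i), put $e=m(k-1)$, and let $\theta_1,\dots,\theta_e$ be the distinct roots of $\theta^e=2$. Start from $s=0\in\mathbb C^e$. On reading a bit $u_n$, replace each $s_j$ by $\theta_js_j+u_n$. After the word $u$,

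$$
s_j=\sum_{r=0}^{e-1}z_r\theta_j^r,\qquad z_r=\sum_{t=0}^{\ell-1}2^t\,u_{n_0-r-et}.
$$

So $s$ ranges over an invertible linear image of the grid $\{0,\dots,2^\ell-1\}^e$. No nonzero polynomial of degree less than $R\le2^\ell$ vanishes on that set.

Divide $s$ into $m$ groups $s^{(i)}$ of $k-1$ coordinates. The vectors $(1,s^{(i)})$ form a rich family. The updates are affine, so these vectors can be written $\omega_iB_{i,u_1}\cdots B_{i,u_{n_0}}$, with row vectors $\omega_i$ and $k\times k$ matrices $B_{i,j}$.

Richness is preserved by small perturbations of the $\omega_i$ and $B_{i,j}$, and by a change of basis in each copy of $\mathbb C^k$. After a perturbation, $B_{i,0}$ is invertible, $B_{i,1}B_{i,0}^{-1}$ is diagonalized by a matrix $P_i$, and $\omega_iP_i$ has no zero entry. Rescale the columns of $P_i$ so that $\omega_iP_i=\mathbf 1^\top$. Then

$$
A_i=P_i^{-1}B_{i,0}P_i,\qquad D_{i,0}=I,\qquad D_{i,1}=P_i^{-1}B_{i,1}B_{i,0}^{-1}P_i
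$$

is the required example. ∎

#### Proposition 2

*Let $N\ge2m(k-1)\lceil\log_2(mk^{m-1})\rceil+1$. For almost all homogeneous CRFs $p_1,\dots,p_m$ and all positive weights, every TMC equivalent to (2) has at least $mk^m$ states.*

#### Proof

Assume the conclusions of Lemma 2, and let $q$ be an equivalent TMC. Put $g(u,v)=q(Y_{1:N}=(u,0,v))$ and $f_i(u,v)=g(u,v)/\kappa_i(u,0,v)$.

Fix a label $c$. Let $Q_c$ be the matrix of the values $q(x,y)$, with rows $(\xi,u)$ and columns $(\zeta,v)$. Equivalence gives

$$
Q_c\big[(\xi,u),(\zeta,v)\big]=\sum_i w_i^-(\xi,c;u)\;\lambda_if_i(u,v)\;w_i^+(c,\zeta;v).
$$

Thus $Q_c=W^-\operatorname{diag}(\lambda_1f_1,\dots,\lambda_mf_m)\,W^+$, where

$$
W^-[(\xi,u),(i,u')]=w_i^-(\xi,c;u)\,1(u=u')
$$

and $W^+$ is defined symmetrically. By Lemma 2(ii), $W^-$ has full column rank and $W^+$ has full row rank. Using (3) and Lemma 1,

$$
|\pi^{-1}(c)|\ \ge\ \operatorname{rank}Q_c=\sum_i\operatorname{rank}f_i\ \ge\ mk^{m-1}.
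$$

Summing over $c$ gives the result. ∎

The proposition also gives the cost of converting several CRFs with one common observation law. Under its hypotheses, let $q_i$ be a TMC equivalent to $p_i$, and suppose all the $q_i(y)$ coincide. Their mixture, on the disjoint union of their state sets, is equivalent to (2). Hence some $q_i$ has at least $k^m$ states. The product HMC in the proof of Proposition 1 shows that $k^m$ states for each $q_i$ suffice.

### 2.3 Approximate equivalence

A rank argument does not exclude good approximations with few states. To study them, define

$$
\operatorname{err}(q,p)=\max_y\ \tfrac12\sum_x|q(x|y)-p(x|y)|.
$$

We first show that a few equality tests cannot tell which of two numbers is larger. Let $\ell$ now be any positive integer, and let $L=\ell^2$. Define two laws $\mu_+,\mu_-$ on pairs $(s,t)$ of $L$-bit words as follows.

- Draw $r$ uniformly in $\{1,\dots,L\}$, and give $s$ and $t$ a common uniform prefix of length $r-1$.
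- Set their $r$-th bits to $(1,0)$ under $\mu_+$, and to $(0,1)$ under $\mu_-$.
- Draw all later bits independently and uniformly.

As binary integers, $s>t$ under $\mu_+$ and $s<t$ under $\mu_-$. An *equality test* is a function $1(F(s)=G(t))$, where $F$ and $G$ are arbitrary maps.

#### Lemma 3

*The joint laws of $M$ equality tests under $\mu_+$ and under $\mu_-$ are at total variation distance at most $7M\ell^{-1/4}$.*

#### Proof

Let the tests be given by $(F_j,G_j)$, $j\le M$. Let $\sigma$ be a uniform $L$-bit word, and let $f^j_n$ be the conditional law of $F_j(\sigma)$ given its first $n$ bits. This is a vector martingale of Euclidean norm at most one.

Let $r_0$ be the largest multiple of $\ell$ smaller than $r$. Martingale increments are orthogonal, and $r_0$ is uniform over $\ell$ values. Hence

$$
\mathbb E\|f_r^j-f_{r_0}^j\|^2\le\mathbb E\|f^j_{r_0+\ell}-f^j_{r_0}\|^2\le1/\ell. \tag{6}
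$$

Given $r_0$ and the first $r_0$ bits, call a value $z$ *frequent* for test $j$ if $f^j_{r_0}(z)\ge1/\ell$. There are at most $\ell$ frequent values. Define $\bar F_j$ by replacing all other values of $F_j$ with one new symbol. Define $\bar G_j$ likewise, with a different new symbol.

Test $j$ changes only if $F_j(s)=G_j(t)$ and this value is not frequent. Given $r$, $t$ and the first $r$ bits of $s$, this has probability at most $1/\ell+\|f_r^j-f_{r_0}^j\|$. Under $(\mu_++\mu_-)/2$, the word $s$ is uniform and independent of $r$. By (6), the probabilities under $\mu_+$ and $\mu_-$ that some test changes add up to at most $4M\ell^{-1/2}$.

Now condition on $r$ and the common prefix, which have the same law under $\mu_+$ and $\mu_-$. The vectors $\bar F(s)$ and $\bar G(t)$ are then independent. Let $\delta$ be the total variation distance between the two conditional laws of $\bar F(s)$. By Pinsker's inequality, the mutual information between $\bar F(\sigma)$ and $\sigma_r$, given this prefix, is at least $\delta^2/2$.

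Given $r_0$ and the first $r_0$ bits, $\bar F$ is a fixed map with at most $(\ell+1)^M$ values. The chain rule over the $\ell$ possible values of $r$ gives

$$
\mathbb E\delta^2\le 2M\ln(\ell+1)/\ell\le2M\ell^{-1/2}.
$$

The same holds for $\bar G$. The required distance is thus at most $4M\ell^{-1/2}+2\sqrt{2M}\,\ell^{-1/4}\le7M\ell^{-1/4}$. ∎

For $K\ge k$, let $d_K$ be the largest integer $d\le m$ with $dk^d\le K$. Put $\varepsilon_K=\sum_{i>d_K}\lambda_i$.

#### Proposition 3

*(i) For every ensemble $p$ and every $K\ge k$, some HMC $q$ with at most $K$ states satisfies $\operatorname{err}(q,p)\le\varepsilon_K$.*

*(ii) For every $\eta\in(0,1)$, there are CRFs $p_1,\dots,p_m$ with binary observations and length $N\le\lceil2m^2k^m/\eta\rceil^{45}$ that have the following property. For all weights and all $K\ge k$, every TMC $q$ with $K$ states satisfies $\operatorname{err}(q,p)\ge\varepsilon_K-\eta$.*

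#### Proof

For (i), keep the first $d_K$ members, renormalize their weights, and apply Proposition 1.

For (ii), put

$$
K_*=mk^m,\qquad C=\lceil2mK_*/\eta\rceil,\qquad T=C^4,\qquad \ell=C^{20},\qquad L=\ell^2 .
$$

Note that $C\ge4K_*$. Only $K<K_*$ needs to be considered.

*Step 1: the ensemble.* The sequence consists of $T$ *blocks*. A *separator* of length $m$ stands before each block and after the last one. The observations on a separator are zeros. The observations on a block are $(s,0,t)$, where $s=(s_{i,b})$ and $t=(t_{i,b})$ are lists of $L$-bit words indexed by $i\le m$ and $b\in\Omega$. Thus $N\le4mkTL\le C^{45}$.

Define a law $\mu$ on observations by drawing the blocks independently. For each block, draw $c$ uniformly in $\Omega^m$. Then draw the pairs $(s_{i,b},t_{i,b})$ independently, from $\mu_+$ if $b=c_i$ and from $\mu_-$ otherwise. From now on $y$ lies in the support of $\mu$, so it determines the vector $c$ of each block.

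Let $x^i(y)$ be the label path that equals $c_i$ throughout each block. On each separator, it consists of $i$ ones followed by $m-i$ twos. These $m$ paths are distinct.

Member $i$ receives the following potentials, all others being zero:

- $-1$ for each separator label that differs from the prescribed one;
- $-k2^L$ for each change of label inside a block;
- $2^jy_n1(x_n=b)$ at the position of the bit of weight $2^j$ in $s_{i,b}$;
- $-2^jy_n1(x_n=b)$ at the position of the bit of weight $2^j$ in $t_{i,b}$.

On a block, the constant path $b$ scores $s_{i,b}-t_{i,b}$, which is positive exactly when $b=c_i$. Non-constant paths have negative scores. So $x^i(y)$ is the unique best path. Multiply the potentials by a constant large enough that

$$
p_i(x^i(y)\,|\,y)\ge1-\eta/2\qquad\text{for all } i,y. \tag{7}
$$

Let $q$ be a TMC with $K$ states, and put $J(y)=\{i: q(x^i(y)|y)\ge K_*/C\}$. We shall prove that

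$$
\mathbb E_\mu\big[\,|J|\,k^{|J|}\,\big]\le K+\eta. \tag{8}
$$

This implies (ii). Indeed, $|J|k^{|J|}$ is an integer and $\eta<1$, so some $y$ has $|J(y)|\le d_K$. Consider the set of paths $\{x^i(y):i\notin J(y)\}$. By (7), its probability under $p(\cdot|y)$ is at least $\varepsilon_K-\eta/2$. Its probability under $q(\cdot|y)$ is at most $mK_*/C\le\eta/2$.

*Step 2: a block where errors are rare.* Given $y$ and a block $\tau$, let $x[i,b,i']$ be the path that follows $x^i(y)$ before the block, equals $b$ on it, and follows $x^{i'}(y)$ after it. Call this path *wrong* unless $i=i'$ and $b=c_i$.

A wrong path determines its block. If $i\ne i'$, this is the block across which the separator word changes. Otherwise it is the only block where the path differs from $x^i(y)$.

Call a block *bad* for $y$ if one of its wrong paths has probability at least $C^{-3}$ under $q(\cdot|y)$, and *good* otherwise. Each $y$ has at most $C^3$ bad blocks. We can therefore fix a block $\tau$ that is bad with $\mu$-probability at most $C^3/T=1/C$.

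In Steps 3 and 4, the observations outside this block are fixed arbitrarily.

*Step 3: states of large weight have correct labels.* Apply (3) at the middle of the block. This gives nonnegative functions such that

$$
q(x[i,b,i'],y)=\sum_{h:\,\pi(h)=b}\varphi_{i,h}(s)\,\psi_{i',h}(t).
$$

Put

$$
\varphi_h(s)=\max_i\varphi_{i,h}(s),\qquad\psi_h(t)=\max_i\psi_{i,h}(t),\qquad \rho_h=\frac{\varphi_h(s)\psi_h(t)}{q(y)}\le1.
$$

Let $\iota_h=\iota_h(s)$ be the first index attaining the maximum that defines $\varphi_h$.

Suppose the block is good. Some path $x[\iota_h,\pi(h),i']$ has posterior probability at least $\rho_h$. Therefore

$$
\rho_h\ge C^{-3}\quad\Longrightarrow\quad\pi(h)=c_{\iota_h}. \tag{9}
$$

For each $i\in J(y)$, there is a state $h_i$ with $\varphi_{i,h_i}\psi_{i,h_i}\ge q(y)/C$. So $\rho_{h_i}\ge1/C$. The path $x[\iota_{h_i},\pi(h_i),i]$ also has posterior probability at least $1/C$. It is therefore not wrong, which forces $\iota_{h_i}=i$. In particular, the states $h_i$ are distinct.

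*Step 4: counting the states.* For any $(s,t)$, say that $h'$ is a *neighbour* of $h$ if $\varphi_h,\varphi_{h'},\psi_h,\psi_{h'}$ are positive and

$$
\Big|\,\big\lfloor\log_C(\varphi_h/\varphi_{h'})\big\rfloor-\big\lfloor\log_C(\psi_{h'}/\psi_h)\big\rfloor\,\Big|\le1 .
$$

This holds whenever $\rho_h,\rho_{h'}\in[1/C,1]$. Conversely, it implies $\rho_{h'}\ge C^{-2}\rho_h$.

The first integer part depends only on $s$, and the second only on $t$. So the relation is decided by three equality tests, where each side outputs its own special symbol if one of its factors vanishes. Let $\Pi$ consist of the neighbour relation and all the indices $\iota_h$. It is a function of $M=3K^2+mK\le4K_*^2$ equality tests.

Changing $c$ changes the laws of at most $2m$ of the independent pairs $(s_{i,b},t_{i,b})$. Change them one at a time, and apply Lemma 3 with the other pairs fixed. The laws of $\Pi$ given any two values of $c$ are then at distance at most

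$$
\gamma=14mM\ell^{-1/4}.
$$

Let $e_h$ be the number of distinct indices $\iota_{h'}$ among the neighbours $h'$ of $h$. Define

$$
Z_h(\Pi,c)=k^{e_h}\;1\big(\pi(h')=c_{\iota_{h'}}\text{ for every neighbour }h'\text{ of }h\big).
$$

For fixed $\Pi$, the indicator either vanishes identically or prescribes $e_h$ coordinates of $c$. So the average of $Z_h(\Pi,c)$ over uniform $c$ is at most one. Also $0\le Z_h\le k^m$. Replacing the law of $\Pi$ given $c$ by its law given one fixed value of $c$, we get $\mathbb EZ_h\le1+k^m\gamma$. Hence

$$
\mathbb E\sum_hZ_h\le K+56K_*^4\,\ell^{-1/4}\le K+1/C. \tag{10}
$$

When the block is good, the states $h_i$, $i\in J(y)$, are neighbours of themselves and of one another. So $e_{h_i}\ge|J|$. Every neighbour $h'$ of $h_i$ has $\rho_{h'}\ge C^{-3}$, so (9) gives $Z_{h_i}\ge k^{|J|}$. Thus $\sum_hZ_h\ge|J|k^{|J|}$ when the block is good.

Finally, average (10) over the other blocks, and bound $|J|k^{|J|}$ by $K_*$ when block $\tau$ is bad. This gives

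$$
\mathbb E_\mu[|J|k^{|J|}]\le K+(1+K_*)/C\le K+\eta,
$$

which is (8). ∎

The obstruction is not confined to rare observations. With equal weights, the error at $y$ is at least $1-|J(y)|/m-\eta$. Suppose its mean under $\mu$ is at most $\varepsilon\le1-\eta$. Then (8) and Jensen's inequality give $K\ge\bar d\,k^{\bar d}-\eta$, where $\bar d=(1-\varepsilon-\eta)m$.

### 2.4 Bayesian classifiers

The maximum posterior mode (MPM) classifier chooses at each position the label with the largest posterior marginal. We break ties in favour of the smaller label. Having the same MPM classifier is much weaker than equivalence, but it can still require exponentially many states.

#### Lemma 4 (Forster, 2002)

*If the entries of a real matrix have the strict signs $B\in\{-1,1\}^{a\times b}$, then its rank is at least $\sqrt{ab}/\|B\|$, where $\|B\|$ is the spectral norm.*

#### Proposition 4

*There is an ensemble with equal weights, binary observations and $N=2k$ such that every TMC with the same MPM classifier has*

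$$
K\ \ge\ \Big[\sum_{j=0}^{m-1}\binom{k-1}{j}\Big]^{1/2}.
$$

*This bound is $2^{(m-1)/2}$ for $k=m$, and at least $k^{(m-1)/4}$ for $k\ge m^2$.*

#### Proof

Consider $y=(u,0,v,0)$, where $u,v\in\{0,1\}^{k-1}$ and $u$ has at most $m-1$ ones. Put $z=u\cdot v$. Define real numbers $\gamma_i$ by the partial fraction expansion

$$
\frac{\prod_{j=1}^{m-1}(j-\frac12-z)}{\prod_{i=1}^m(z+i)}=\sum_{i=1}^m\frac{\gamma_i}{z+i}.
$$

For $z\in\{0,\dots,m-1\}$, this quantity has sign $(-1)^z$.

We first allow zero factors in (1). In member $i$, the label stays constant up to position $N-1$. A label $b<k$ collects the weight $u_bv_b$, and the label $k$ collects the weight $i$. The last transition leads only to the labels 1 and 2. Its two weights are both $\frac12$ from $b<k$, and are $\frac12(1\pm\delta\gamma_i/i)$ from $k$, for a small $\delta>0$. Then $\kappa_i(y)=z+i$, and

$$
p(X_N=1|y)-p(X_N=2|y)=\frac\delta m\sum_i\frac{\gamma_i}{z+i}.
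$$

The decision at position $N$ is thus 1 for even $z$ and 2 for odd $z$, without ties. This remains true when the zero factors are replaced by small enough positive numbers.

Let $q$ make the same decisions. For small $\delta'>0$, the matrix

$$
q(X_N=1,y)-q(X_N=2,y)+\delta'q(y),
$$

indexed by $(u,v)$, has the strict signs $B(u,v)=(-1)^{u\cdot v}$. By (3) at position $k$, its rank is at most $K$. The rows of $B$ are orthogonal, so $\|B\|=2^{(k-1)/2}$. Lemma 4 gives the bound. ∎

### 2.5 Related results in language processing and complexity

Equivalences between globally and locally normalized models were also established by Smith and Johnson (2007) and by Heigold et al. (2011). Like those of Azeraf et al., they convert a single model.

In natural language processing, CRFs are combined either by weighted products (Smith et al., 2005) or by mixtures, and Sutton et al. (2006) study both. A normalized weighted product of CRFs (1) is again of the form (1), so $k$ states suffice for any $m$. Proposition 2 shows that the arithmetic mean generically needs $mk^m$. We know of no earlier lower bound for generative models equivalent to such an ensemble.

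Several ideas in the proofs come from complexity theory.

- Bounding the number of states by a rank is classical (Carlyle and Paz, 1971).
- Proposition 1 amounts to taking a common denominator, as in the closure arguments of Beigel et al. (1995).
- Step 2 of Lemma 1 bounds the rank of all nonzero multiples of a polynomial. Forbes et al. (2016) prove bounds of this kind for algebraic branching programs. Our observation law is an arbitrary function on a finite set, which is why Step 1 and Lemma 2 are needed.
- Laws like $\mu_\pm$, and information arguments about them, appear in lower bounds for comparing two integers (Viola, 2015; Braverman and Weinstein, 2016).
- Proposition 4 is a reduction to Forster's bound for the inner product.

The closest analogue of Proposition 3 is that approximate majorities of easy functions can be hard for small-bias and unbounded-error communication protocols (Klauck, 2011; Bouland et al., 2017). Those are asymptotic bounds on communication, which corresponds to $\log K$. Proposition 3 gives the exact error for every $K$, $k$, $m$ and choice of weights.

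## 3 Conclusion and perspectives

The equivalence between linear-chain CRFs and HMCs extends to averages of $m$ CRFs at a cost of exactly $mk^m$ states. Pairwise or triplet dependence, non-homogeneity and the free choice of the observation law do not lower this cost. With fewer states, no approximation improves in the worst case on discarding members. These bounds concern representation by one generative chain: the marginals of the ensemble itself take only $m$ forward-backward passes on $k$ labels.

Two questions remain open. First, the ensemble in Proposition 3 has large non-homogeneous potentials, and its length is polynomial in $mk^m$ rather than in $m$. We do not know whether generic homogeneous ensembles have the same optimal error $\varepsilon_K$ as $N\to\infty$. Second, Proposition 4 determines the cost of MPM decisions only up to a constant factor in the exponent, and only when $k\ge m^2$. The exact cost is unknown, in particular for a fixed number of labels.
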